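# Learning and Certifying Mutual Information up to 2 log n with In-Batch Negatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive methods measure the dependence between two variables by comparing $n$ observed pairs with mismatched pairs formed from the same data. The InfoNCE bound on mutual information cannot exceed $\log n$, and the usual guarantees for its competitors need a sample at least as large as the density ratio. The known impossibility result, however, only starts at $2\log n$.

In this work we close this gap. For every joint distribution with finite mutual information, we determine up to an absolute additive constant how much information a distribution-free method can certify with confidence $1-\delta$. The answer is the mean of the pointwise mutual information, truncated at $\log(n^2/\log(1/\delta))$. We then consider critics that have to be learned. For $e^D$ candidate density ratios bounded by $B$, the minimax excess risk has order $D/n+BD/n^2$, up to a logarithmic factor that disappears unless $B$ is close to $n$. The required sample size therefore grows with the square root of the density ratio.

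## 1 Introduction to contrastive estimation of mutual information

### 1.1 Settings in contrastive estimation

Many learning problems involve two views of the same object, such as an image and its caption. Contrastive methods train a score function to tell matching views from mismatched ones, and their objectives are often read as lower bounds on mutual information.

Formally, let $P$ be a distribution on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with marginals $\mu$ and $\nu$, and let $Q=\mu\otimes\nu$. We write $Pf$ for the mean of $f$ under $P$, and all logarithms are natural. The mutual information is $I=I(P)=\mathrm{KL}(P\,\|\,Q)$. When it is finite, the density ratio $r=dP/dQ$ exists, $I=P\log r$, and almost everywhere
$$\int r(x,y)\,d\nu(y)=\int r(x,y)\,d\mu(x)=1.\tag{1}$$
Statements that mention $r$ assume $I<\infty$.

A *critic* is a nonnegative measurable function $g$ on $\mathcal X\times\mathcal Y$. Bounded critics are evaluated by the functional of Nguyen et al. (2010),
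$$J(g)=P\log g-Qg+1 .$$
With $\varphi(u)=e^u-1-u$, its excess risk is a generalized Kullback–Leibler divergence:
$$I-J(g)=Q\big[r\log(r/g)-r+g\big]\ \ge\ P\varphi\big(\log(g/r)\big)\ \ge\ 0.\tag{2}$$

We observe $n\ge4$ independent pairs $(X_j,Y_j)$ from $P$, and we put $m=\lfloor n/2\rfloor$. The marginals are unknown. Three goals can be distinguished.

- **Setting A:** find a statistic $L$ with $\mathbb EL\le I(P)$ for every $P$.
- **Setting B:** find a statistic $L$ with $\Pr(L>I(P))\le\delta$ for every $P$. We call it a $\delta$-*certificate*.
- **Setting C:** given a class $\mathcal G$ of critics, learn a critic $\hat g$ with a small excess risk.

In Settings A and B, the statistic must be valid however poor its critic is, and it should be large when the critic is good.

### 1.2 The gap between log n and 2 log n

The standard solution to Setting A is InfoNCE (van den Oord et al., 2018), which never exceeds $\log n$. Poole et al. (2019) asked whether low bias and low variance can be achieved together when the information is large and the batch is small. McAllester and Stratos (2020) proved that certificates cannot go beyond $2\log n+O(1)$. These results leave the cost of $I$ nats between $e^{I/2}$ and $e^{I}$ samples.

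A batch contains $n(n-1)$ mismatched pairs, which suggests the smaller answer. Define
$$\hat Pf=\frac1n\sum_j f(X_j,Y_j),\qquad \hat Qf=\frac1{n(n-1)}\sum_{j\ne k}f(X_j,Y_k).$$
We refer to the $X_j$ as rows and to the $Y_k$ as columns.

The difficulty is that the entries of this matrix are dependent. Suppose a critic equals $B$ on all rows in a set of $\mu$-measure $1/n$. These heavy rows add $B/n$ to $Qg$, yet the sample misses them with constant probability. Hence $\hat Qg$ is not a reliable estimate of $Qg$ once $B\gg n$, and uniform convergence cannot close the gap.

The following quantity will describe what is achievable.

**Definition 1 (Truncated information).** For $T\ge1$, let $I_T=P\log\min\{r,T\}$.

For $T'\ge T$ we have $I_T\le I_{T'}\le I_T+\log(T'/T)$.

### 1.3 Scope and main results

We show that the mismatched pairs are worth about $n^2$ independent negative examples in all three settings.

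- **Setting A.** Normalizing over a block of the matrix gives a valid bound whose mean is at least $I_{m^2}-\log2$ for the critic $r$ (Theorem 1).
- **Setting B.** For each $P$, the best $\delta$-certificate attains $I_T\pm O(1)$, where $T=n^2/\log(1/\delta)$ (Theorems 2 and 3).
- **Setting C.** With $e^D$ candidate ratios bounded by $B$, an excess risk $\varepsilon$ requires order $D/\varepsilon+\sqrt{BD/\varepsilon}$ samples in the worst case. This many suffice, up to a factor $\sqrt{\log(1/\varepsilon)}$ in the second term (Theorems 4 and 5).

Section 2 defines the methods, Section 3 analyzes them, and Section 4 discusses earlier work. Standard inequalities are collected in the appendix. The letters $c$ and $C$ denote positive absolute constants.

## 2 Contrastive methods based on in-batch negatives

### 2.1 The crossed bound

InfoNCE compares an observed pair with its own row:
$$L^{\rm NCE}(g)=\log\frac{n\,g(X_1,Y_1)}{\sum_k g(X_1,Y_k)}.$$
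We compare it with a block that contains no other observed pair. Let $U=\{1,\dots,m\}$ and $V=\{1\}\cup\{m+2,\dots,2m\}$, and define
$$L^{\times}(g)=\log\frac{m^2\,g(X_1,Y_1)}{\sum_{j\in U}\sum_{k\in V}g(X_j,Y_k)},$$
where $0/0=0$. Averaging over reorderings of the sample leaves its mean unchanged.

### 2.2 The all-pairs certificate

Fix $T\ge1$, $\delta\in(0,1)$ and a finite class $\mathcal G$ of critics with values in $[1/n,T]$. Any critic can be clipped to this range. Put
$$\Lambda=\log(nT),\qquad \beta=\log\frac{2|\mathcal G|}{\delta},\qquad s^2=2\beta\Big(\frac{2\Lambda}{m}+\frac{T}{m^2}\Big).$$
The certificate is a penalized empirical version of $J$:
$$L^{\rm AP}=\max_{g\in\mathcal G}\Big\{\hat P\log g+1-\Big(\sqrt{\hat Qg}+s\Big)^2\Big\}-\Lambda\sqrt{\frac{\beta}{2n}}.\tag{3}$$

### 2.3 Exponential weights with a pool of columns

Let $\mathcal G$ be a finite class of critics with values in $[0,B]$. Fix $\lambda>0$ and put $p=\lambda m/(1+\lambda m)$, so that
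$$(1-p)\lambda=p/m.\tag{4}$$

The learner turns its sample into a game of $m$ rounds. It keeps a pool of $m$ slots, where slot $k$ initially holds pair $k$. In round $t$, the columns $y_{t1},\dots,y_{tm}$ are the $Y$-parts of the pairs in the pool. The learner independently draws $S_t\in\{0,\dots,m\}$, with $\Pr(S_t=k)=p/m$ for $k\ge1$.

- If $S_t=0$, the row is $x_t=X_{m+t}$ and the pool is unchanged.
- If $S_t=k\ge1$, the row $x_t$ is the $X$-part of the pair in slot $k$. After the round, pair $m+t$ takes over this slot.

Thus the $X$-part of a pair in the pool has never been used in an earlier round. The loss of a vector $a\in[0,\infty)^m$ is
$$\ell_t(a)=\begin{cases}\lambda\sum_k a_k&\text{if }S_t=0,\\ -\log a_{S_t}&\text{otherwise.}\end{cases}$$
Each critic proposes its row of scores, scaled down when that row is heavy:
$$a^g_{tk}=\frac{g(x_t,y_{tk})}{\max\{1,\ \lambda\sum_l g(x_t,y_{tl})\}}.$$
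The proposals are combined as
$$\hat a_{tk}=\Big(\sum_{g\in\mathcal G}w_t(g)\sqrt{a^g_{tk}}\Big)^2,\qquad w_t(g)\propto\exp\Big(-\frac12\sum_{\tau<t}\ell_\tau(a^g_\tau)\Big).$$
Uniform weights are used if all cumulative losses are infinite.

It remains to score a pair $(x,y)$ whose members are both new. Let $\hat g_{tk}(x,y)$ be the value of $\hat a_{tk}$ after two substitutions. The row $x_t$ is replaced by $x$. The column currently in slot $k$ is replaced by $y$ *in every round that it has spent in the pool*, and the weights are recomputed. The learned critic is
$$\hat g=\frac1{m^2}\sum_{t=1}^m\sum_{k=1}^m\hat g_{tk}.\tag{5}$$

## 3 Theoretical considerations

Subsection 3.1 treats the crossed bound. Subsections 3.2 and 3.3 give matching bounds for certificates, and Subsections 3.4 and 3.5 give upper and lower bounds for learned critics.

### 3.1 Validity and tightness of the crossed bound

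**Theorem 1 (Setting A).** *For every $P$ and every critic $g$, we have $\mathbb EL^\times(g)\le I$. Moreover,*
$$\mathbb EL^\times(r)\ \ge\ P\log\frac{m^2r}{m^2-1+r}\ \ge\ \max\Big\{I_{m^2}-\log2,\ \ I-\frac{P(r)-1}{m^2}\Big\}.$$

*Proof.* The block consists of $(X_1,Y_1)$ and of further rows and columns, all independent. Consider a second law for the block, in which $(X_1,Y_1)$ is drawn from $Q$. The divergence of the true law from the second law is $I$.

Under the second law, rows and columns can be permuted separately. Each entry therefore has the same expected share of the total, so $e^{L^\times(g)}$ has mean at most one. Property 1 gives the first claim.

For $g=r$, condition on $(X_1,Y_1)$. By (1), each of the other $m^2-1$ entries has conditional mean one. Jensen's inequality for the denominator gives the first lower bound. The remaining bounds follow from $m^2r/(m^2+r)\ge\frac12\min\{r,m^2\}$ and $\log(1+z)\le z$. ∎

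### 3.2 Certificates beyond log n

We first need a lower-tail inequality of the type introduced by Janson (1990). It is proved by integrating out the rows and then the columns.

**Lemma 1.** *Let $h\ge0$ be bounded, with row means $h_1(x)=\int h(x,y)\,d\nu(y)$ and column means $h_2(y)=\int h(x,y)\,d\mu(x)$. Put*
$$v(h)=\frac{\mu(h_1^2)+\nu(h_2^2)}{m}+\frac{Q(h^2)}{m^2}.$$
*Then $\operatorname{Var}(\hat Qh)\le v(h)$, and for every $\beta>0$,*
$$\Pr\Big(\hat Qh<Qh-\sqrt{2\beta v(h)}\Big)\le e^{-\beta}.$$

*Proof.* Write $Y'_k=Y_{m+k}$ and $A=m^{-2}\sum_{j,k\le m}h(X_j,Y'_k)$. As in Hoeffding (1963), $\hat Qh$ is the average of $A$ over all reorderings of the sample. By convexity, it suffices to bound the variance and the Laplace transform of $A$. Expanding the square gives
$$\operatorname{Var}A=\frac{\operatorname{Var}_Qh+(m-1)(\operatorname{Var}_\mu h_1+\operatorname{Var}_\nu h_2)}{m^2}\le v(h).$$

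Fix $\theta>0$ and let $f(x)=m^{-1}\sum_k h(x,Y'_k)$. Given the columns, the rows are independent, so
$$\mathbb E\big[e^{-m\theta A}\mid Y'\big]=\big(\mu(e^{-\theta f})\big)^m\le e^{-F},\qquad F=m\,\mu(1-e^{-\theta f}).$$
Define $F_k$ in the same way, with the $k$-th summand removed from $f$. Then $F_k$ does not depend on $Y'_k$, and $0\le F-F_k\le\theta h_2(Y'_k)$.

The $k$-th increment of the Doob martingale of $F$ is therefore $\xi_k-\mathbb E[\xi_k\mid Y'_{<k}]$, where
$$\xi_k=\mathbb E[F-F_k\mid Y'_{\le k}]\in[0,\theta h_2(Y'_k)].$$
Applying Property 2(a) to each increment yields
$$\mathbb Ee^{-F}\le\exp\Big(-\mathbb EF+\frac{m\theta^2}{2}\nu(h_2^2)\Big).$$
Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, we also have
$$\mathbb EF\ge m\theta\,Qh-\frac{m\theta^2}{2}\Big(\mu(h_1^2)+\frac{Q(h^2)}{m}\Big).$$
Together these give $\mathbb Ee^{m\theta(Qh-A)}\le e^{(m\theta)^2v(h)/2}$. Chernoff's bound completes the proof. ∎

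A critic can have row means as large as $T$, so applying the lemma to the critic itself only helps when $T\lesssim n$. We will apply it to a minorant whose row and column means are logarithmic in $T$. This minorant depends on the unknown $P$, but it is needed only in the proof.

**Theorem 2 (Setting B).** *The statistic $L^{\rm AP}$ is a $\delta$-certificate. If $\mathcal G$ contains $\max\{1/n,\min\{r,T\}\}$, then*
$$\mathbb E\,(I_T-L^{\rm AP})_+\le C(\eta+\eta^2),\qquad \eta=\Lambda\sqrt{\frac\beta n}+\frac{\sqrt{T\beta}}{n}.$$

*Proof.* Validity is trivial if $I=\infty$. Otherwise, fix $g\in\mathcal G$ and define
$$h=r\,\big(1+\log(g/r)\big)_+,$$
with $h=0$ where $r=0$. Since $1+\log z\le z$, we have $0\le h\le g\le T$. Its mean $a=Qh$ satisfies
$$a\ge1+P\log g-I.\tag{6}$$

By (1), $r(x,\cdot)$ is a probability density with respect to $\nu$. Jensen's inequality gives
$$h_1(x)\le\int r\log\Big(1+\frac{eg}{r}\Big)d\nu\le\log(1+eT)\le\Lambda,$$
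and likewise $h_2\le\Lambda$. It follows that $v(h)\le a(2\Lambda/m+T/m^2)$.

By Lemma 1, with probability at least $1-e^{-\beta}$,
$$\hat Qg\ge\hat Qh\ge a-s\sqrt a,$$
which implies $a\le(\sqrt{\hat Qg}+s)^2$. The range of $\log g$ has length at most $\Lambda$. By Property 2(c), with probability at least $1-e^{-\beta}$,
$$P\log g\ge\hat P\log g-\Lambda\sqrt{\beta/(2n)}.$$
Substituting both bounds into (6) and taking a union bound over $\mathcal G$ proves validity.

Now take $g=\max\{1/n,\min\{r,T\}\}$. Then $P\log g\ge I_T$, and the row and column means of $g$ are at most $1+1/n$. By (3),
$$I_T-L^{\rm AP}\le(P-\hat P)\log g+(\hat Qg-1)+2s\sqrt{\hat Qg}+s^2+\Lambda\sqrt{\frac\beta{2n}}.$$
Using the variance bound of Lemma 1, the positive part has expectation at most
$$\frac{\Lambda}{2\sqrt n}+\frac1n+\sqrt{\frac8m+\frac{2T}{m^2}}+3s+s^2+\Lambda\sqrt{\frac\beta{2n}}.$$
This is at most $C(\eta+\eta^2)$, because $\Lambda\ge1$, $\beta\ge\log2$ and $m\ge n/3$. ∎

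### 3.3 A matching limit for every distribution

The converse refines the resampling argument of McAllester and Stratos (2020). We resample only the part of $P$ on which the density ratio is large.

**Theorem 3 (Setting B).** *Let $L$ be any $\delta$-certificate. For every $P$ with $I<\infty$ and every integer $T\ge2n$,*
$$\Pr(L>I_T+1.1)\le\delta\,e^{n^2/T}.$$

*Proof.* Let $H=\{r>T\}$ and $\pi=P(H)$. If $\pi=0$, then $I_T=I$ and the claim is immediate. Otherwise, draw $Z_1,\dots,Z_T$ independently from $P(\cdot\mid H)$ and form the random distribution
$$P'=P(\cdot\cap H^c)+\frac{\pi}{T}\sum_{i=1}^T\delta_{Z_i}.$$

Let $W$ indicate whether a draw from $P'$ lies in $H$. Given $W=1$, the pair takes at most $T$ values, so its mutual information is at most $\log T$. Given $W=0$, Property 1 bounds its mutual information by $\mathrm{KL}(P(\cdot\mid H^c)\,\|\,Q)$. The chain rule then gives
$$\begin{aligned}I(P')&\le\log2+I(X;Y\mid W)\\&\le\log2+\pi\log T+P[\mathbf 1_{H^c}\log r]+(1-\pi)\log\frac1{1-\pi}\\&\le I_T+\log2+1/e<I_T+1.1.\end{aligned}$$
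Hence the event $\{L>I_T+1.1\}$ has probability at most $\delta$ under every realization of $P'$.

Generate each observation from $P'$ using an independent coin $W$, a uniform index in $\{1,\dots,T\}$ and, if needed, a draw from $P(\cdot\mid H^c)$. The $n$ indices are distinct with probability
$$\prod_{j<n}(1-j/T)\ge e^{-n^2/T}.$$
Conditionally on this event, and averaged over the $Z_i$, the sample has law $P^n$. Therefore $\delta\ge e^{-n^2/T}P^n(L>I_T+1.1)$. ∎

Let $\operatorname{Cert}_{n,\delta}(P)$ be the supremum of all $t$ for which some $\delta$-certificate satisfies $P^n(L\ge t)\ge2/3$. The certificate may be designed for $P$, but it has to remain valid for all distributions.

**Corollary 1.** *Let $\delta\le1/4$ and $\log(1/\delta)\le n/\log^2n$. For every $P$ with $I<\infty$,*
$$\Big|\operatorname{Cert}_{n,\delta}(P)-P\min\Big\{\log r,\ 2\log n-\log\log\frac1\delta\Big\}\Big|\le C.$$

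*Proof.* Put $T=n^2/\log(1/\delta)$. For the lower bound, use Theorem 2 with the clipped ratio as the only critic. Then $\Lambda\le3\log n$ and $\beta\le\frac32\log(1/\delta)$, so $\eta<5$, and Markov's inequality applies.

For the upper bound, apply Theorem 3 with $\lceil2T\rceil$. It shows that $L>I_T+\log3+1.1$ has probability at most $\sqrt\delta\le1/2$. ∎

As an example, take Gaussian vectors consisting of $d$ independent coordinate pairs with correlation $\rho$. The variance of $\log r$ is $d\rho^2\le2I$. At fixed confidence, the certifiable information is therefore $\min\{I,2\log n\}$, up to $O(1+\sqrt I)$.

### 3.4 Learning the critic

Theorem 2 bounds $I$ without controlling $Qg$. A critic that maximizes (3) may thus still have unseen heavy rows and a poor value of $J$. The learner of Subsection 2.3 avoids this by checking the query row and the query column against the sample.

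**Theorem 4 (Setting C).** *Let $\mathcal G$ have values in $[0,B]$, and let $D=\log|\mathcal G|$. For $\varepsilon\in(0,1)$, put*
$$\kappa=1+\frac{\log(e/\varepsilon)}{\log(e+B/m)},\qquad \lambda=\frac1{4m+\kappa B}.$$
*For every $P$ and every $g\in\mathcal G$ whose row means are at most $2$ almost everywhere, the critic (5) satisfies*
$$\mathbb EJ(\hat g)\ \ge\ J(g)-\varepsilon-\frac{10D}{m}-\frac{2\kappa BD}{m^2}.$$
*In particular, if $r\in\mathcal G$, then $J(g)$ can be replaced by $I$.*

No condition is placed on the row means of the other critics.

*Proof.* We may assume $J(g)>-\infty$. We bound the regret in the game and then express both expected losses in terms of $J$.

*Regret.* Write $b_k=\sqrt{a_k}$. All proposals lie in the convex set $\{b\ge0:\lambda\|b\|^2\le1\}$. As a function of $b$, the quantity $e^{-\ell_t(a)/2}$ is either the coordinate $b_{S_t}$ or $e^{-\lambda\|b\|^2/2}$. The Hessian of the latter is a positive multiple of $\lambda bb^\top-\mathrm{Id}$, so both functions are concave on this set. Hence
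$$e^{-\ell_t(\hat a_t)/2}\ge\sum_{g'\in\mathcal G}w_t(g')\,e^{-\ell_t(a_t^{g'})/2}.$$
The product of the right-hand sides over $t$ telescopes, which gives
$$\sum_{t=1}^m\ell_t(\hat a_t)\le\sum_{t=1}^m\ell_t(a^g_t)+2D.\tag{7}$$

*Loss of the learner.* Fix $t$ and $k$, and condition on $S_1,\dots,S_{t-1}$. This determines which pair occupies slot $k$. The function $\hat g_{tk}$ does not depend on that pair, because its $X$-part is unused and its $Y$-part has been substituted. Nor does it depend on pair $m+t$ or on $S_t$. By construction,
$$\hat a_{tk}=\hat g_{tk}(x_t,y_{tk}).$$
If $S_t=k$, the argument has law $P$. If $S_t=0$, it has law $Q$. In both cases it is independent of $\hat g_{tk}$. Using (4), we obtain
$$\begin{aligned}\mathbb E\ell_t(\hat a_t)&=\sum_k\mathbb E\Big[-\frac pm\,P\log\hat g_{tk}+(1-p)\lambda\,Q\hat g_{tk}\Big]\\&=\frac pm\sum_k\mathbb E\big[1-J(\hat g_{tk})\big].\end{aligned}\tag{8}$$
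These expectations are well defined because $\hat g_{tk}\le B$.

*Loss of the comparator.* Without scaling, the expected loss of $g$ would be $p(1-J(g))$. Scaling can only reduce the loss when $S_t=0$. When $S_t=k\ge1$, it adds at most $(\lambda G-1)_+$, where $G=\sum_l g(x_t,y_{tl})$.

In the latter case, $G\le B+G'$, where $G'$ omits the term $l=k$. Given $S_1,\dots,S_t$ and $x_t$, the terms of $G'$ are independent, lie in $[0,B]$ and have mean at most $2$. For $\theta=\log(e+B/m)\ge1$, Property 2(b) gives
$$\mathbb Ee^{\theta G'/B}\le\exp\Big(\frac{2m(e^\theta-1)}{B}\Big)=\exp\Big(\frac{2(e-1)m}{B}+2\Big).$$
Apply $z_+\le e^{\theta z-1}$ to $z=(G-1/\lambda)/B$. Since $\lambda B\le1$, $4\theta\ge2(e-1)$ and $\theta(\kappa-1)=\log(e/\varepsilon)$,
$$\mathbb E\big[(\lambda G-1)_+\mid S_t=k\big]\le\exp\Big(\theta-\frac{4\theta m}{B}-\theta\kappa-1+\frac{2(e-1)m}{B}+2\Big)\le\varepsilon.$$
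Consequently,
$$\mathbb E\ell_t(a^g_t)\le p\,(1-J(g)+\varepsilon).\tag{9}$$

*Conclusion.* Insert (8) and (9) into (7) and divide by $pm$. Since $J$ is concave,
$$\mathbb EJ(\hat g)\ge\frac1{m^2}\sum_{t,k}\mathbb EJ(\hat g_{tk})\ge J(g)-\varepsilon-\frac{2D}{pm}.$$
The bound follows from $1/(pm)=5/m+\kappa B/m^2$. The last claim follows from (1) and $J(r)=I$. ∎

The theorem also covers unbounded density ratios. If $\mathcal G$ contains $\min\{r,B\}$, that critic is an admissible comparator, and its value is at least $I_B$.

### 3.5 Optimality of the learning rate

**Theorem 5 (Setting C).** *Let $B\ge2$, and let $d\ge1$ be an integer.*

*(a) There is a class $\mathcal G$ of $2^d$ critics bounded by $B$ such that every learner satisfies*
$$\sup_{P:\,r\in\mathcal G}\mathbb E\big[I-J(\hat g)\big]\ge c\min\Big\{1,\ \frac dn+\frac{Bd}{n^2}\Big\}.$$

*(b) If $B\ge64n$, there is a class $\mathcal G$ of two critics bounded by $B$ such that every estimator $\hat I$ satisfies*
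$$\sup_{P:\,r\in\mathcal G}\mathbb E|\hat I-I|\ge c\min\{1,\sqrt B/n\}.$$

*Proof.* We use Assouad's (1983) reduction to testing, together with (2) and the elementary bound
$$\varphi(u)\ge z^2/3\qquad\text{whenever }|u|\ge z\text{ and }0\le z\le1.\tag{10}$$

*The term $d/n$.* Let $X=(j,a)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $Y$ be uniform on $\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, take the density ratio
$$r_\sigma((j,a),y)=1+\gamma\sigma_jay,\qquad \gamma^2=\min\{1/4,\ d/(8n)\}.$$
The divergence between the sample laws for two values of $\sigma$ that differ in one coordinate is
$$\frac nd\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}{d}\le\frac12.$$
For uniform $\sigma$, Property 3 shows that every test of $\sigma_j$ errs with probability at least $1/4$.

Consider the test that rounds $\log\hat g((j,1),1)$ to the nearer of $\log(1\pm\gamma)$. An error implies $|\log(\hat g/r_\sigma)|\ge\gamma$ at this point, whose $P$-mass is at least $1/(8d)$. Summing over $j$ gives an average excess risk of at least $\gamma^2/96$. This proves (a) when $B<64n$ or $d>n$.

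*The term $Bd/n^2$.* Assume now that $B\ge64n$ and $d\le n$. Put $M=\lfloor B/(2d)\rfloor$, so that $dM\ge B/4\ge16n$. Define
$$\gamma_0=\min\Big\{1,\frac{d\sqrt M}{16n}\Big\},\qquad M'=M+\lfloor\gamma_0M\rfloor,\qquad \gamma=\frac{M'}{M}-1.$$
Since $\gamma_0M\ge1$, we have $\gamma_0/2\le\gamma\le\gamma_0$. In particular, $\gamma^2\ge c\min\{1,Bd/n^2\}$.

Let $\mathcal X=\mathcal Y=\{1,\dots,d\}\times[0,1]$. For $\sigma\in\{M,M'\}^d$ and $x=(j,z)$, define
$$g_\sigma(x,y)=\frac12+\frac{d\sigma_j}{2}\mathbf 1\{x=y\}\le B.$$
We put a prior on $P$ as follows. Draw $\sigma$ uniformly, and draw $\sigma_j$ independent uniform points of $[0,1]$ for each component $j$. The measure $\mu$ picks a uniform component and then one of its points uniformly. Under $P$, we have $X\sim\mu$, and a fair coin decides whether $Y$ equals $X$ or is an independent draw from $\mu$. Almost surely, the density ratio of $P$ is $g_\sigma$.

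The sample can be generated from fair coins and $2n$ independent draws from $\mu$. Let $x^*$ be one further draw, conditioned to lie in component $j$. We bound the performance of any test of $\sigma_j$ that sees all these draws.

Condition on the component labels, which are independent of $\sigma$. Only the draws in component $j$ are informative. By Markov's inequality, with probability at least $3/4$ the number $k$ of original draws in this component satisfies $k\le8n/d\le M/2$.

Suppose that $t\le k$ draws have shown $b\le t$ distinct points. The next draw is a uniformly chosen repeat with probability $b/\sigma_j$, and otherwise it is a fresh uniform point. By the chain rule and Property 3, the divergence of the law under $\sigma_j=M$ from the law under $\sigma_j=M'$ is at most
$$\sum_{t=1}^k\max_{b\le t}\frac{\gamma^2\,b/M'}{1-b/M'}\le\sum_{t=1}^k\frac{2\gamma^2t}{M}\le\frac{2\gamma^2k^2}{M}\le\frac12.$$
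Every test therefore errs with probability at least $3/16$.

The two possible values of $\log g_\sigma(x^*,x^*)$ differ by at least $\log(1+\gamma/2)\ge\gamma/3$. Rounding to the nearer value shows that $|\log(\hat g/g_\sigma)|\ge\gamma/6$ at $(x^*,x^*)$ with probability at least $3/16$. The law of $(x^*,x^*)$ enters $P$ with weight $1/(2d)$. Summing over $j$ and using (2) and (10) gives a Bayes risk of at least $c\gamma^2$. This proves (a).

*Estimation of $I$.* Take $d=1$ in the second construction. The mutual information is
$$I(\sigma)=\frac{1+\sigma}{2\sigma}\log(1+\sigma)-\log2,$$
whose derivative is at least $1/(4\sigma)$ for $\sigma\ge3$. Thus $I(M')-I(M)\ge\gamma/8$. By the testing bound, $|\hat I-I|\ge\gamma/16$ with probability at least $3/16$, which proves (b). ∎

Let $R(n,B,D)$ be the largest minimax excess risk over classes of at most $e^D$ critics bounded by $B$, where the true ratio belongs to the class.

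**Corollary 2.** *For $B\ge2$ and $D\ge\log2$,*
$$c\min\Big\{1,\frac Dn+\frac{BD}{n^2}\Big\}\ \le\ R(n,B,D)\ \le\ C\Big[\frac Dn+\frac{BD}{n^2}\Big(1+\frac{\log n}{\log(e+B/n)}\Big)\Big].$$
*For $\varepsilon$ below an absolute constant, the sample size needed for excess risk $\varepsilon$ lies between*
$$c\Big(\frac D\varepsilon+\sqrt{\frac{BD}{\varepsilon}}\Big)\quad\text{and}\quad C\Big(\frac D\varepsilon+\sqrt{\frac{BD\log(1/\varepsilon)}{\varepsilon}}\Big).$$

*Proof.* The lower bounds follow from Theorem 5(a) with $d=\lfloor D/\log2\rfloor$. The upper bounds follow from Theorem 4 with accuracy parameters $1/n$ and $\varepsilon/2$, respectively. ∎

At a fixed small accuracy, the sample complexity is thus exactly of order $D+\sqrt{BD}$. When $D/n+BD/n^2\le1$, the two risk bounds agree up to constants if $B\le n/\log n$, and also if $B\ge n^{1+\alpha}$ for a fixed $\alpha>0$.

These results also give a quantitative answer to the question of Poole et al. (2019). Suppose that $r$ belongs to a class of fixed size whose members are bounded by $B$. After clipping the critics from below, Theorem 2 with $T=B$ estimates $I$ with vanishing error as soon as $n/\sqrt B\to\infty$. By Theorem 5(b), no estimator has a vanishing worst-case error when $B\to\infty$ and $n=O(\sqrt B)$.

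## 4 Related work

We group earlier work by setting and indicate which of our ingredients come from it.

### 4.1 Methods for Setting A

Poole et al. (2019) unified the variational bounds on mutual information and studied their bias and variance. The $\log n$ ceiling of InfoNCE has motivated modified objectives (Chen et al., 2021; Guo et al., 2022) and decompositions into several views (Sordoni et al., 2021). It remains a stated limitation in recent work (Beitollahi et al., 2026).

The closest objective to ours is that of Song and Ermon (2020b), which pools the negatives of a batch and exceeds the logarithm of the number of negatives per anchor. It is formulated with separately drawn negatives, so its ceiling is about the logarithm of the total number of draws.

The value $2\log n$ is familiar in network information theory. The mutual covering lemma finds a jointly typical pair in two independent codebooks once the product of their sizes exceeds roughly $e^I$ (El Gamal and van der Meulen, 1981). The block normalization and the Jensen step in Theorem 1 parallel the one-shot coding argument of Yassaee et al. (2013). Recombining coordinates to reduce variance is also the basis of product-form Monte Carlo estimators (Kuntz et al., 2022).

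### 4.2 Methods for Setting B

McAllester and Stratos (2020) established the ceiling $2\log n+O(1)$. Theorem 3 adds the dependence on the individual distribution and on the confidence level.

For the special case of a uniform discrete variable with $X=Y$, reaching this ceiling amounts to estimating entropy from collisions, an idea that goes back to Ma (1981). Liu et al. (2019) proved sharp bounds on the failure probability of mutual covering for a known joint distribution, and Lemma 1 is of the same nature. Clipping the critic was proposed by Song and Ermon (2020a) to reduce variance.

To our knowledge, no earlier certificate remains valid for arbitrary critics while reaching the optimal value for every distribution. The step that makes this possible is the minorant in the proof of Theorem 2.

### 4.3 Methods for Setting C

Variational estimation over a class of critics was analyzed by Nguyen et al. (2010), Belghazi et al. (2018) and Sreekumar and Goldfeld (2022). These analyses use $n$ independent examples from each of two distributions. In that model, a set of $Q$-measure $1/B$ is typically not observed until $n$ is of order $B$. This accounts for the exponential variance found by Song and Ermon (2020a) and is related to the density chasm of Rhodes et al. (2020). Statistical analyses of contrastive pretraining, such as Oko et al. (2025), assume bounded scores and do not determine the optimal dependence on the bound. Corollary 2 shows that this dependence is $\sqrt B$ for paired data.

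Our learner uses exponential weights for an exp-concave loss (Cesa-Bianchi and Lugosi, 2006) and progressive averaging (Barron, 1987). Its pool resembles the queue of He et al. (2020), and the outcome $S_t=0$ resembles the anchor class of Ryu et al. (2025). The additional ingredients are the row scaling and the insertion of the query column into the history. They allow every column to be reused throughout the game while (8) remains an exact identity.

## 5 Conclusions

We have determined how much the mismatched pairs of a sample contribute to measuring dependence. For every distribution, the certifiable information is the mean pointwise mutual information truncated near $2\log n$, up to an additive constant. Learning a density ratio of size $B$ from $e^D$ candidates to a fixed accuracy takes order $D+\sqrt{BD}$ pairs.

Two limitations remain. The bounds of Corollary 2 can differ by a logarithmic factor when $B=n^{1\pm o(1)}$. In addition, the learner sums over the whole class and recomputes its weights for each query, so its guarantee is statistical and says nothing about efficient training of neural critics.

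## Appendix: Standard inequalities

**Property 1.** For probability measures $P_0,P_1$ and a function $f$ bounded above, the Donsker–Varadhan inequality states that
$$P_1f\le\mathrm{KL}(P_1\,\|\,P_0)+\log P_0(e^f).$$
Furthermore, $I(P)\le\mathrm{KL}(P\,\|\,\mu'\otimes\nu')$ for every product probability measure $\mu'\otimes\nu'$.

**Property 2.**

(a) If $\xi\ge0$ is bounded, then $\mathbb Ee^{\mathbb E\xi-\xi}\le e^{\mathbb E[\xi^2]/2}$. This follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

(b) If $\xi\in[0,B]$ and $\theta\ge0$, then $\mathbb Ee^{\theta\xi/B}\le\exp\big((e^\theta-1)\mathbb E\xi/B\big)$. This follows from convexity of the exponential.

(c) An average of $n$ independent variables in an interval of length $\Lambda$ exceeds its mean by more than $\Lambda\sqrt{\beta/(2n)}$ with probability at most $e^{-\beta}$ (Hoeffding, 1963).

**Property 3.** If two equally likely hypotheses have Kullback–Leibler divergence at most $1/2$, then Pinsker's inequality shows that every test errs with probability at least $1/4$. For Bernoulli distributions with $0<b<1$,
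$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\frac{(a-b)^2}{b(1-b)}.$$
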